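# Estimation of Kullback–Leibler losses of arbitrary predictors within the exponential family: exponentially small bias with optimal reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Kullback–Leibler loss of a predictor can be estimated from the mean of $n$ observations of a natural exponential family. Deledalle obtained a bias $O(1/n)$ for the analysis loss of three times differentiable predictors. For every family, every measurable predictor with bounded fourth moment and every $1\le r\le cn$, we construct estimators of both the analysis and the synthesis loss with bias $O(\sqrt n\,e^{-r})$ and root mean squared error $O(\sqrt{nr})$. We prove that this trade-off is optimal in every family. For smooth predictors, the bias can be made exponentially small while the error remains $O(\sqrt n)$.

**Keywords:** risk estimation, Kullback–Leibler divergence, exponential family, Hoeffding decomposition, bias–variance trade-off.

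## 1. Introduction

Selecting a predictor from noisy data usually requires an estimate of its loss. The predictors of interest often involve thresholding or variable selection, so they need not be differentiable or even continuous. We ask how small the bias of a loss estimator can be for such predictors, and what a small bias costs in variability. We first fix the model and the criteria.

**Exponential family.** Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not carried by an affine hyperplane. It may be continuous, discrete or singular. Set
$$A(\theta)=\log\int e^{\langle z,\theta\rangle}\nu(dz),\qquad P_\theta(dz)=e^{\langle z,\theta\rangle-A(\theta)}\nu(dz).$$
The parameter $\theta$ ranges over the interior $\Theta$ of $\{A<\infty\}$, assumed non-empty. The mean $\mu=\nabla A(\theta)$ ranges over an open set $\mathcal M$. The link $\phi=(\nabla A)^{-1}$ is real analytic, and the covariance $\Lambda(\mu)=\nabla^2A(\theta)$ is positive definite [2]. We observe
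$$Y=\tfrac1n(Z_1+\dots+Z_n),\qquad Z_i\ \text{independent with law }P_\theta .$$
We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $[k]=\{1,\dots,k\}$.

**Kullback–Leibler losses.** A predictor is a Borel map $\hat\theta:\mathbb R^d\to\Theta$, possibly depending on $n$, and $\hat\mu=\nabla A\circ\hat\theta$. Following [3], the analysis loss KLA is the Kullback–Leibler divergence of the true law of $Y$ with respect to the fitted law. The synthesis loss KLS is the divergence in the other direction. Up to terms that depend only on $n$ and $\theta$, they equal
$$
\begin{aligned}
\overline{\rm KLA}&=n\big[A(\hat\theta(Y))-\langle\mu,\hat\theta(Y)\rangle\big],\\
\overline{\rm KLS}&=n\big[\langle\hat\theta(Y),\hat\mu(Y)\rangle-A(\hat\theta(Y))-\langle\theta,\hat\mu(Y)\rangle\big].
\end{aligned}\tag{1.1}
$$
For the analysis loss, everything below also holds for $\hat\theta:\mathbb R^d\to\mathbb R^d$ with $A(\hat\theta(Y))<\infty$ almost surely.

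**Risk estimation.** The *bias* of an estimator $G$ of $\overline{\rm KLA}$ is $\mathbb E[G-\overline{\rm KLA}]$. Its *reliability* is $\|G-\overline{\rm KLA}\|_2$, so smaller values are better. The definitions for $\overline{\rm KLS}$ are the same. These are the two criteria studied in [3], except that we take the square root of the second.

**Contributions.** Our results, compared with those of [3] in Table 1, are the following.

1. For any predictor with bounded fourth moment and any $1\le r\le cn$, both losses can be estimated with bias $O(\sqrt n e^{-r})$ and reliability $O(\sqrt{nr})$. For smooth or Lipschitz predictors, the reliability is $O(\sqrt n)$ for all such $r$ (Theorem 4.1).
2. In every natural exponential family, no estimator achieves a better trade-off, up to constants (Theorem 5.1).
3. With independent entries, the bounds per entry do not depend on $d$ (Corollary 1). For the analysis loss of bounded predictors, the bias can be made to decay with an absolute exponent, over all families and parameters, as soon as $n\ge Cd$ (Proposition 2).

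*Table 1. Estimators of Kullback–Leibler losses.*

| Estimator | Loss | Noise | Predictor | Bias |
|---|---|---|---|---|
| SUKLS [3] | KLS | weakly differentiable density | weakly differentiable | $0$ |
| PUKLA [3] | KLA | Poisson | any | $0$ |
| DKLA [3] | KLA | any family | at least three derivatives | $O(1/n)$ |
| HKLA, HKLS (this paper) | both | any family | bounded fourth moment | $O(e^{-cn})$ |

## 2. Risk estimation with vanishing bias

This section recalls the result that we improve and the ideas that we use.

**The Delta estimator.** Deledalle [3, Theorem 4.3] assumes that $\hat\theta$ does not depend on $n$ and has a bounded derivative of some order at least three. He shows that
$${\rm DKLA}=nA(\hat\theta(Y))-n\langle Y,\hat\theta(Y)\rangle+\operatorname{tr}\big(\Lambda(Y)\,D\hat\theta(Y)\big)$$
has bias $O(1/n)$. His bound on its reliability [3, Section 5] is of order $\sqrt n$. The two exactly unbiased estimators in Table 1 come from the identities of Stein, Hudson and Eldar [20, 14, 9]. They require particular noises, and where they apply we do not improve on their bias.

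**Other related works.** The coupled bootstrap [18] handles arbitrary predictors under Gaussian or Poisson noise and is unbiased for a perturbed problem. Its antithetic variant [17] extends to asymptotically normal sufficient statistics. For smooth fitting procedures, Yanagihara and Fujisawa [21] reach a bias of any fixed polynomial order by combining cross-validation criteria. Unlike us, they allow misspecification. Hannig and Lee [12] estimate the synthesis loss of kernel smoothers under Poisson noise. General results on the cost of bias reduction are given in [7, 4]. We know of no earlier result giving exponentially small bias for arbitrary predictors in a general family, or the corresponding optimal trade-off.

Our construction borrows three ideas.

- A smooth function of the mean can be debiased by estimating the terms of a Taylor expansion [15, 16, 23].
- Observations can be mixed with draws from a pilot estimate that is accurate in $\chi^2$ divergence. This is done in sample amplification [1], which has been applied to data-dependent probabilities in [10].
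- A sample can be regenerated from its sufficient statistic, as in data thinning [6].

Our additional difficulty is that the predictor already uses all $n$ observations, so none is left to estimate the factor $\mu$ or $\theta$ in (1.1). We free some observations by replacing them with synthetic ones. We then undo the effect of this replacement exactly on all interactions of order at most $r$.

## 3. Hoeffding decompositions under an estimated distribution

Let $P$ and $Q$ be probability measures on $\mathbb R^d$, and let $u(z_1,\dots,z_k)$ be a bounded Borel function with values in $\mathbb R^D$. In this section, norms and expectations of such functions refer to $P^{\otimes k}$.

Let $P_i$ and $Q_i$ denote integration of the variable $z_i$ against $P$ and $Q$, and let $Q_I=\prod_{i\in I}Q_i$. The Hoeffding decomposition [13, 8] is
$$u=\sum_{R\subset[k]}u_R,\qquad u_R=\prod_{i\in R}({\rm Id}-P_i)\prod_{i\notin R}P_i\,u .$$
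We say that a function has *type $R$* if it depends only on $(z_i)_{i\in R}$ and is $P$-centered in each of these variables. Thus $u_R$ has type $R$, and functions of different types are orthogonal.

Later $P$ will be unknown, so we can only use the decomposition relative to $Q$. For a real sequence $w$, define
$$\Pi_S=\prod_{i\in S}({\rm Id}-Q_i)\prod_{i\notin S}Q_i,\qquad w(N)=\sum_{S\subset[k]}w(|S|)\,\Pi_S .$$
The $\Pi_S$ are complementary projections, but in general they are not orthogonal under $P$. The next lemma controls $w(N)$ when $w$ is a binomial average. Let $\Delta w(s)=w(s+1)-w(s)$, and let $B_s$ be a ${\rm Binomial}(s,1/2)$ variable.

**Lemma 1 (Change of reference).** *Assume $Q\ll P$ and $\chi^2=\int(dQ/dP-1)^2dP<\infty$. For every $w$,*
$$|\mathbb E\,w(N)u|^2\le\|u\|_2^2\sum_{l=0}^k\binom kl\chi^{2l}\,|\Delta^lw(0)|^2. \tag{3.1}$$
*If $w(s)=\mathbb E\,\alpha(B_s)$ for a real sequence $\alpha$, then for every $I\subset[k]$ and every non-negative non-decreasing sequence $\omega$,*
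$$\sum_S\omega(|S|)\,\|(Q_Iw(N)u)_S\|_2^2\le(1+\chi^2)^k\sum_R\omega(|R\setminus I|)\,\mathbb E\big[\alpha(B_{|R\setminus I|})^2\big]\,\|u_R\|_2^2. \tag{3.2}$$

*Proof.* We first show that
$$Q_Iw(N)u_R=\sum_{S\subset R\setminus I}c_{R,S}\,Q_{R\setminus S}u_R,\qquad c_{R,S}=(-\Delta)^{|R\setminus I|-|S|}w(|S|). \tag{3.3}$$
For $w(s)=\rho^s$, we have $Q_Iw(N)=Q_I\prod_{i\notin I}(\rho\,{\rm Id}+(1-\rho)Q_i)$. The factors with $i\notin R$ leave $u_R$ unchanged, and expanding the others gives (3.3). Geometric sequences span all sequences on $\{0,\dots,k\}$, so (3.3) holds for every $w$.

The function $Q_{R\setminus S}u_R$ has type $S$. Since $u_R$ is centered in each of its variables,
$$Q_{R\setminus S}u_R=\int u_R\prod_{i\in R\setminus S}\Big(\frac{dQ}{dP}(z_i)-1\Big)P(dz_i).$$
Hence $\|Q_{R\setminus S}u_R\|_2\le\chi^{|R\setminus S|}\|u_R\|_2$. Taking $I=S=\emptyset$ and applying the Cauchy–Schwarz inequality to the sum over $R$ gives (3.1).

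For (3.2), the component of type $S$ vanishes unless $S\cap I=\emptyset$. In that case the Cauchy–Schwarz inequality gives
$$\|(Q_Iw(N)u)_S\|_2^2\le(1+\chi^2)^k\sum_{R\supset S}c_{R,S}^2\|u_R\|_2^2 .$$
Let $\varepsilon_i$ be independent and uniform on $\{0,1\}$. Iterating the identity $\Delta w(s)=\frac12\mathbb E\,\Delta\alpha(B_s)$ shows that
$$c_{R,S}=\mathbb E\Big[\alpha\Big(\sum_{i\in R\setminus I}\varepsilon_i\Big)\prod_{i\in(R\setminus I)\setminus S}(1-2\varepsilon_i)\Big].$$
By Parseval's identity on $\{0,1\}^{R\setminus I}$, we get $\sum_{S\subset R\setminus I}c_{R,S}^2=\mathbb E[\alpha(B_{|R\setminus I|})^2]$. Since $\omega(|S|)\le\omega(|R\setminus I|)$, summing over $S$ yields (3.2). ∎

The operator $Q_I\Pi_S$ equals $\Pi_S$ if $I\cap S=\emptyset$, and zero otherwise. Therefore replacing $p$ randomly chosen variables by draws from $Q$ acts as
$$\binom kp^{-1}\sum_{|I|=p}Q_I=\pi_p(N),\qquad\pi_p(s)=\binom{k-s}p\Big/\binom kp. \tag{3.4}$$
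We now invert $\pi_p$ up to order $r$ by a binomial average.

**Lemma 2 (Inversion weights).** *For integers $1\le p\le r\le k/5$, set*
$$\alpha_p(t)=\mathbf 1_{t\le r}\sum_{l=0}^t2^l\binom{p+l-1}l\frac{\binom tl}{\binom{k-p}l},\qquad w_p(s)=\mathbb E\,\alpha_p(B_s).$$
*Then $0\le\alpha_p\le2^p$, and $\pi_p(s)w_p(s)=1$ for $0\le s\le r$. Moreover, for all $s\ge0$ and $j\ge1$,*
$$\binom{s+j}j\,\mathbb P(B_s\le r)\le4^j\binom{r+j}j\frac{\min(r,s+1)}r. \tag{3.5}$$

*Proof.* For $t\le r$, we have $\binom tl/\binom{k-p}l\le4^{-l}$. So $\alpha_p(t)\le\sum_{l\ge0}\binom{p+l-1}l2^{-l}=2^p$.

With $(x)_p$ the falling factorial, $\Delta[1/(k-s)_p]=p/(k-s)_{p+1}$. Hence $\Delta^l(1/\pi_p)(0)=\binom{p+l-1}l/\binom{k-p}l$ for $l\le r$. If $s\le r$, then $B_s\le r$. Since $\mathbb E[2^l\binom{B_s}l]=\binom sl$, Newton's formula gives
$$w_p(s)=\sum_{l\le s}\binom sl\Delta^l(1/\pi_p)(0)=1/\pi_p(s).$$

Finally, for $j\ge0$,
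$$\binom{s+j}j\mathbb P(B_s\le r)=2^{-s}\sum_{t=0}^r\binom{s+j}{t+j}\binom{t+j}j\le2^j\binom{r+j}j .$$
This proves (3.5) when $s+1\ge r$. Otherwise, apply the last bound with $j-1$, together with $\binom{s+j}j\le(s+1)\binom{s+j-1}{j-1}$ and $\binom{r+j-1}{j-1}\le\frac jr\binom{r+j}j$. ∎

## 4. Kullback–Leibler loss estimation for arbitrary predictors

Both unknown terms in (1.1) have the form $\langle b(\mu),f(Y)\rangle$, where $b:\mathcal M\to\mathbb R^D$ is real analytic. We estimate any such term, first for bounded Borel $f$. Write $b_p(x)=D^pb(x)/p!$, a symmetric $p$-linear map with operator norm $\|b_p(x)\|$.

Let $k=\lfloor n/100\rfloor$ and $m=n-k$, and fix an integer $1\le r\le k/5$. Define
$$q=\frac1m\sum_{i>k}Z_i,\qquad u(z_1,\dots,z_k)=f\Big(\frac{z_1+\dots+z_k+mq}n\Big).$$
Call the pilot mean $q$ *acceptable* if $q\in\mathcal M$, $|q|\le n/r$, and $\|b_p(q)\|\le(n/r)^{p+1}$ for $0\le p\le r$. In that case, take $Q=P_{\phi(q)}$ and $T=T_0+\dots+T_r$, where $T_0=\langle b(q),f(Y)\rangle$ and
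$$T_p=\binom kp^{-1}\sum_{I\subset[k],\,|I|=p}\Big\langle b_p(q)\big[(Z_i-q)_{i\in I}\big],\ (Q_Iw_p(N)u)(Z_1,\dots,Z_k)\Big\rangle . \tag{4.1}$$
Otherwise take $T=0$. The statistic $T$ is bounded by a polynomial in the $|Z_i|$, so we may define
$$\mathcal T_r[b,f]=\mathbb E[T\mid Y].$$
By sufficiency, this function of $Y$ does not depend on $\theta$. In particular, the individual $Z_i$ need not be observed. For the analysis loss, $b$ is the identity and only $T_0$ and $T_1$ are non-zero.

From now on $P=P_\theta$, $\delta=|q-\mu|$, and $\chi^2$ is as in Lemma 1.

**Lemma 3 (Accuracy of the pilot).** *Let $K\subset\mathcal M$ be compact. For every sufficiently small $\epsilon>0$, there are $c_1,C>0$ such that, for all $\mu\in K$, we have $\delta^2\le C\chi^2<\infty$ on $\{\delta\le\epsilon\}$ and*
$$\mathbb E\big[\mathbf 1_{\delta\le\epsilon}\,e^{m\chi^2/3}\big]\le C,\qquad\mathbb P(\delta>\epsilon)\le Ce^{-c_1n}.$$

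*Proof.* Let $\xi=\Lambda(\mu)^{-1/2}(q-\mu)$. Uniformly on $K$, as $\delta\to0$,
$$\log(1+\chi^2)=A(2\phi(q)-\theta)-2A(\phi(q))+A(\theta)=|\xi|^2+O(\delta^3).$$
Hence $0.9|\xi|^2\le\chi^2\le1.1|\xi|^2$ for small $\delta$.

There is $x_0>0$ such that, for all $\mu\in K$, unit vectors $v$ and $0\le x\le x_0$,
$$\log\mathbb E\,e^{x\langle v,\Lambda(\mu)^{-1/2}(Z_1-\mu)\rangle}\le0.55\,x^2 .$$
Chernoff's bound gives $\mathbb P(\langle v,\xi\rangle\ge x)\le e^{-0.45mx^2}$. Choose finitely many unit vectors such that $\max_v\langle v,y\rangle\ge0.95|y|$ for all $y$. A union bound gives $\mathbb P(|\xi|\ge x)\le Ce^{-0.4mx^2}$ for $x\le x_0$.

Take $\epsilon$ small enough that $\delta\le\epsilon$ implies $|\xi|\le x_0$. Since $1.1/3<0.4$, integrating this tail bound gives the moment bound. The bound on $\mathbb P(\delta>\epsilon)$ follows because $\delta\le C|\xi|$. ∎

Let $Y'$ be obtained from $Y$ by replacing $Z_1$ with an independent copy. We measure the size and the stability of $f$ at the true parameter by
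$$a(f)=\|f(Y)\|_4,\qquad L(f)=n\,\|f(Y)-f(Y')\|_4,$$
and we set
$$V_r(a,L)=\min\big\{a\sqrt{nr},\ a\sqrt n+L\big\}.$$

**Proposition 1.** *Let $K\subset\mathcal M$ be compact. There are $c,C>0$, depending only on $\nu$, $b$ and $K$, with the following property. For all $\mu\in K$, integers $1\le r\le cn$ and bounded Borel $f$, the error $\mathcal R=n(\mathcal T_r[b,f]-\langle b(\mu),f(Y)\rangle)$ satisfies*
$$
\begin{aligned}
|\mathbb E\mathcal R|&\le C\sqrt n\,e^{-r}\|f(Y)\|_2+Cn^{-1}e^{-2r}\sup|f|,\\
\|\mathcal R\|_2&\le C\,V_r(a(f),L(f))+Cn^{-1}e^{-2r}\sup|f| .
\end{aligned}
$$

*Proof.* Conditioning on $Y$ preserves the mean of the error and does not increase its $L^2$ norm. So it suffices to prove the bounds with $T$ in place of $\mathcal T_r[b,f]$. We write $\mathbb E'$ and $\|\cdot\|'$ for the expectation and the $L^2$ norm given $q$.

By analyticity, there is $H\ge1$ such that $|x|\le H$ and $\|b_p(x)\|\le H^{p+1}$ for all $p$ and all $x$ in a compact neighborhood of $K$ in $\mathcal M$. Fix $\epsilon\le1/(8H)$ as in Lemma 3, small enough that this neighborhood contains all points within distance $\epsilon$ of $K$. Put
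$$\sigma=\|Z_1-\mu\|_2,\qquad\tau=\sigma\sqrt{8r/k}.$$
Take $c$ small enough that $r\le k/5$, $n/r\ge H$ and $\tau\le1/(8H)$. We will decrease $c$ finitely many more times. On $\{\delta\le\epsilon\}$, the pilot is acceptable and $2H(\delta+\tau)\le1/2$. Since $30k\le0.31m$, Lemma 3 gives
$$\mathbb E\big[\mathbf 1_{\delta\le\epsilon}\,(\delta+k^{-1/2})^j\,e^{30k\chi^2}\big]\le Cn^{-j/2},\qquad j=2,4. \tag{4.2}$$

*Step 1: the event $\delta>\epsilon$.* We have
$$w_p(N)=2^{-k}\sum_{E\subset[k]}\ \sum_{S\subset E}\alpha_p(|S|)\prod_{i\in S}({\rm Id}-Q_i)\prod_{i\in E\setminus S}Q_i,$$
because the inner sum acts on the range of $\Pi_R$ as multiplication by $\alpha_p(|R\cap E|)$. Consequently,
$$\sup|w_p(N)u|\le4^r\sum_{j\le r}\binom kj\sup|f|\le(4ek/r)^r\sup|f| .$$
For small $c$, every acceptable $q$ satisfies $\sigma+\delta\le2n/r$. Therefore, for every $q$,
$$\|T\|'\le(r+1)\Big(\frac nr\Big)^{r+1}\Big(\frac{2n}r\Big)^r\Big(\frac{4en}r\Big)^r\sup|f|\le\Big(\frac{3n}r\Big)^{4r}\sup|f| .$$
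For small $c$, we have $(3n/r)^{4r}\le e^{c_1n/4}$ and $2r\le c_1n/8$. By Lemma 3,
$$\big\|\mathbf 1_{\delta>\epsilon}\,(T-\langle b(\mu),f(Y)\rangle)\big\|_2\le Ce^{-c_1n/4}\sup|f|\le Cn^{-2}e^{-2r}\sup|f| .$$
This accounts for the last term of both bounds. In the remaining steps, $\delta\le\epsilon$.

*Step 2: the bias.* The function $Q_Iw_p(N)u$ does not depend on $(Z_i)_{i\in I}$. By (3.4), for $p\ge1$,
$$\mathbb E'T_p=\big\langle b_p(q)[\mu-q,\dots,\mu-q],\ \mathbb E'u-\mathbb E'\psi_p(N)u\big\rangle,\qquad\psi_p=1-\pi_pw_p. \tag{4.3}$$
By Lemma 2, $\psi_p$ vanishes on $\{0,\dots,r\}$ and $|\psi_p|\le2^p$. So $\Delta^l\psi_p(0)=0$ for $l\le r$, and $|\Delta^l\psi_p(0)|\le2^{p+l}$ for all $l\le k$. Inequality (3.1) gives
$$|\mathbb E'\psi_p(N)u|\le2^pe^{-r}(1+4e^2\chi^2)^{k/2}\|u\|'\le2^pe^{-r}e^{15k\chi^2}\|u\|' .$$
The Taylor polynomial of $b$ of degree $r$ at $q$ differs from $b(\mu)$ by at most $H^{r+2}\delta^{r+1}$. Using $x\le e^x$ and $\delta^2\le C\chi^2$, we get for small $c$
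$$(H\delta)^r=e^{-r}(e^2H^2\delta^2)^{r/2}\le e^{-r}e^{4H^2r\delta^2}\le e^{-r}e^{15k\chi^2}.$$
Also $\sum_{p\ge1}H^{p+1}(2\delta)^p\le C\delta$. Summing (4.3) and adding $\mathbb E'T_0$, we obtain
$$|\mathbb E'T-\langle b(\mu),\mathbb E'u\rangle|\le Ce^{-r}\,\delta\,e^{15k\chi^2}\|u\|' .$$
The Cauchy–Schwarz inequality and (4.2) with $j=2$ now give the bias bound.

*Step 3: the reliability.* Set
$$W=(1+\chi^2)^{k/2},\qquad\mathcal E=\sum_R\min(r,|R|+1)\,\|u_R\|'^2 .$$
Fix $1\le p\le r$ and expand each $Z_i-q=(Z_i-\mu)+(\mu-q)$ in (4.1). This gives
$$T_p=\sum_{j=0}^p\binom pjX_j,\qquad X_j=\binom kj^{-1}\sum_{|J|=j}\langle h_J,U_J\rangle .$$
Here $h_J=b_p(q)[(Z_i-\mu)_{i\in J},\mu-q,\dots,\mu-q]$, and $U_J$ is the average of $Q_Iw_p(N)u$ over the sets $I\supset J$ of size $p$. The function $h_J$ has type $J$ and norm at most $\eta_j=H^{p+1}\sigma^j\delta^{p-j}$. The function $U_J$ does not depend on $(Z_i)_{i\in J}$.

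For $S$ disjoint from $J$, the product $\langle h_J,(U_J)_S\rangle$ has type $J\cup S$. A given type $R$ arises from $\binom{|R|}j$ pairs $(J,S)$. Orthogonality between types, the Cauchy–Schwarz inequality within each type, and independence give
$$\|X_j\|'^2\le\binom kj^{-2}\eta_j^2\sum_{|J|=j}\sum_S\binom{|S|+j}j\|(U_J)_S\|'^2 .$$
For $j\ge1$, we bound the inner sum by convexity, (3.2) with $\omega(s)=\binom{s+j}j$, and Lemma 2. It is at most $W^24^{p+j}\binom{r+j}j\mathcal E/r$. For $j=0$, it is at most $W^24^p\mathcal E$. Since $\binom{r+j}j/\binom kj\le(2r/k)^j$,
$$\|X_0\|'\le H(2H)^p\delta^p\,W\sqrt{\mathcal E},\qquad\|X_j\|'\le H(2H)^p\delta^{p-j}\tau^j\,W\sqrt{\mathcal E/r}\quad(j\ge1).$$
Summing over $j$ yields
$$\|T_p\|'\le H(2H)^p\,p\,(\delta+\tau)^{p-1}\big(\delta+\tau/\sqrt r\big)\,W\sqrt{\mathcal E}.$$
These bounds are summable in $p$ because $2H(\delta+\tau)\le1/2$. Moreover $\|T_0-\langle b(\mu),u\rangle\|'\le H^2\delta\sqrt{\mathcal E}$. Hence
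$$\|T-\langle b(\mu),f(Y)\rangle\|'\le C(\delta+k^{-1/2})\,W\sqrt{\mathcal E}. \tag{4.4}$$

Finally,
$$\sum_R|R|\,\|u_R\|'^2=\sum_{i\le k}\|({\rm Id}-P_i)u\|'^2=\tfrac k2\,\mathbb E'|f(Y)-f(Y')|^2 .$$
Jensen's inequality therefore gives $\|\mathcal E\|_2\le\min\{r\,a(f)^2,\ a(f)^2+L(f)^2/n\}$. Square (4.4), integrate over $\{\delta\le\epsilon\}$, and apply the Cauchy–Schwarz inequality and (4.2) with $j=4$. The result is at most $C\|\mathcal E\|_2/n$. Multiplying by $n^2$ completes the proof. ∎

To handle unbounded $f$, let $f^\flat(y)$ be the projection of $f(y)$ onto the centered ball of radius $ne^r$. The projection is used only inside the estimator, and the loss to be estimated is unchanged.

**Theorem 4.1 (Hoeffding KLA and KLS estimators).** *Define*
$$
\begin{aligned}
{\rm HKLA}_r&=n\big[A(\hat\theta(Y))-\mathcal T_r[{\rm id},\hat\theta^\flat]\big],\\
{\rm HKLS}_r&=n\big[\langle\hat\theta(Y),\hat\mu(Y)\rangle-A(\hat\theta(Y))-\mathcal T_r[\phi,\hat\mu^\flat]\big].
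\end{aligned}
$$
*For every natural exponential family and compact $K\subset\mathcal M$, there are $c,C>0$ with the following property. Let $\mu\in K$, let $1\le r\le cn$ be an integer, and let $\hat\theta$ be any predictor with $a=a(\hat\theta)<\infty$. Put $L=L(\hat\theta)$. Then*
$$
\begin{aligned}
\big|\mathbb E[{\rm HKLA}_r-\overline{\rm KLA}]\big|&\le C\,(a\sqrt n+1+a^2)\,e^{-r},\\
\big\|{\rm HKLA}_r-\overline{\rm KLA}\big\|_2&\le C\min\{a\sqrt{nr},\ a\sqrt n+L\}+C(1+a^2)e^{-r}.
\end{aligned}
$$
*The same bounds hold for ${\rm HKLS}_r-\overline{\rm KLS}$, with $a=a(\hat\mu)$ and $L=L(\hat\mu)$.*

*Proof.* Let $(b,f)$ be $({\rm id},\hat\theta)$ or $(\phi,\hat\mu)$. The projection is $1$-Lipschitz and fixes $0$, so $a(f^\flat)\le a$ and $L(f^\flat)\le L$. Also $|f-f^\flat|\le|f|^2/(ne^r)$, whence
$$n\,\|\langle b(\mu),f(Y)-f^\flat(Y)\rangle\|_2\le Ca^2e^{-r}.$$
Apply Proposition 1 to $f^\flat$, using $\sup|f^\flat|\le ne^r$. ∎

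The estimators do not depend on $K$. Any choice $r=o(n)$ is therefore covered at every $\mu\in\mathcal M$ for large $n$. The terms omitted from (1.1) are $n$ times analytic functions of $\mu$. Proposition 1 with $f=1$ estimates them too, with bias $O(\sqrt ne^{-r})$ and reliability $O(\sqrt n)$.

**Example 1 (Smooth predictors).** Under the assumptions made for DKLA, both $\hat\theta$ and $D\hat\theta$ grow at most polynomially. All moments of $Y$ and $Z_1$ are bounded uniformly in $n$ and $\mu\in K$, so $a$ and $L$ are $O(1)$. The same holds for a fixed Lipschitz predictor. Taking $r=\lfloor cn\rfloor$ replaces the bias $O(1/n)$ by $O(\sqrt ne^{-cn})$, and the reliability remains $O(\sqrt n)$.

**Example 2 (Gamma noise).** Let the $Z_i$ have independent exponential entries, so that $Y$ is Gamma distributed with shape $n$ and $\hat\theta=-1/\hat\mu$ entrywise. If the entries of $\hat\mu$ are bounded away from zero, then $a=O(1)$, however discontinuous $\hat\mu$ is. The choice $r=\lceil\frac32\log n\rceil$ gives bias $O(1/n)$ and reliability $O(\sqrt{n\log n})$.

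**Example 3 (Binomial noise).** For Bernoulli entries, $\hat\mu$ takes values in $(0,1)^d$, so $a(\hat\mu)\le\sqrt d$. The synthesis loss of every predictor can thus be estimated with exponentially small bias. No estimator of this loss is proposed in [3] for discrete noise.

## 5. Reliability study

We now show that $V_r$ is the exact order of the best possible reliability. Fix $\mu_0\in\mathcal M$, $\theta_0=\phi(\mu_0)$ and a compact neighborhood $K\subset\mathcal M$ of $\mu_0$. So that additive terms common to all predictors play no role, we consider the loss difference with the constant predictor,
$$\mathcal D={\rm KLA}(\hat\theta)-{\rm KLA}(\theta_0).$$
Let $\mathcal F(a,L)$ be the class of $L$-Lipschitz predictors with $\sup|\hat\theta-\theta_0|\le a$. When $L=\infty$, no continuity is required. Define
$${\rm Rel}_n(r,a,L)=\sup_{\hat\theta\in\mathcal F(a,L)}\ \inf_G\Big\{\sup_{\mu\in K}\|G-\mathcal D\|_2\ :\ \sup_{\mu\in K}|\mathbb E[G-\mathcal D]|\le a\sqrt n\,e^{-r}\Big\}.$$
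The infimum runs over all statistics of $Z_1,\dots,Z_n$, which may be tailored to $\hat\theta$.

**Theorem 5.1 (Optimal trade-off).** *For every natural exponential family and every such $\mu_0$ and $K$, there are $a_0,r_0,c,C>0$ such that*
$$c\,V_r(a,L)\le{\rm Rel}_n(r,a,L)\le C\,V_r(a,L)$$
*for all $0<a\le a_0$, $0\le L\le\infty$ and integers $r_0\le r\le cn$. The same holds for the synthesis loss, with the class defined through $\hat\mu-\mu_0$.*

*Proof.* Take $a_0$ such that the closed ball of radius $a_0$ around $\theta_0$ lies in $\Theta$.

*Upper bound.* Use
$$G=n\big[A(\hat\theta(Y))-A(\theta_0)-\mathcal T_{r+\ell}[{\rm id},\hat\theta-\theta_0]\big].$$
For a large enough constant integer $\ell$, Proposition 1 shows that the bias constraint holds. It also gives the reliability bound, because $L(\hat\theta)\le CL$ and $V_r(a,L)\ge a\sqrt n$.

*Reduction to one dimension.* Fix a unit vector $v$, and let $\mathbb E_s$ denote expectation under $\theta_0+sv$. Norms now refer to $s=0$. Put
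$$S=n\langle Y-\mu_0,v\rangle,\qquad\kappa(z)=\log\mathbb E_0\,e^{z\langle Z_1-\mu_0,v\rangle},\qquad\beta=\kappa' .$$
There are $\rho\in(0,1]$ and $\Gamma\ge1$ such that $\kappa$ is holomorphic on a neighborhood of $\{|z|\le2\rho\}$, and on this disc
$$|\kappa(z)|\le\Gamma|z|^2,\qquad|z|/\Gamma\le|\beta(z)|\le\Gamma|z| .$$
We also take $\rho$ small enough that the means for real $|s|\le\rho$ lie in $K$.

Consider a predictor $\hat\theta=\theta_0+a\,h\,v$, where $h$ is a real function of $Y$ with $|h|\le1$. Write any estimator as
$$G=n[A(\hat\theta(Y))-A(\theta_0)]-na\,(\langle\mu_0,v\rangle h+g).$$
Under $\theta_0+sv$, we have $G-\mathcal D=-na(g-\beta(s)h)$. The reliability at $\mu_0$ is therefore $na\|g\|_2$, and the bias constraint implies
$$|\mathbb E_sg-\beta(s)\,\mathbb E_sh|\le e^{-r}/\sqrt n,\qquad|s|\le\rho. \tag{5.1}$$
If $\|g\|_2<\infty$, the function $\mathbb E_zg:=\mathbb E_0[g\,e^{zS-n\kappa(z)}]$ is holomorphic for $|z|<\rho$. By the Cauchy–Schwarz inequality,
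$$|\mathbb E_zg|\le\|g\|_2\,e^{3\Gamma n|z|^2}. \tag{5.2}$$

*Lower bound when $L<a\sqrt n$.* Take $h=1$ and $s=\rho/(2\sqrt n)$. Then (5.1) and (5.2) give
$$e^\Gamma\|g\|_2\ge\big(\rho/(2\Gamma)-e^{-r}\big)/\sqrt n .$$
For large $r_0$, the reliability is at least a constant times $a\sqrt n$, and $a\sqrt n\ge V_r(a,L)/2$.

*Lower bound when $L\ge a\sqrt n$.* Put
$$\eta=\min\{\rho/4,(80\Gamma)^{-1/2}\},\qquad t=\eta\min\{\sqrt{r/n},\,L/(an)\}.$$
We may assume $1\le r\le n$, so $\eta/\sqrt n\le t\le\rho/4$. The choices $h_1=\cos(tS)$ and $h_2=\sin(tS)$ give predictors with Lipschitz constant $ant\le L$. Suppose that both admit solutions $g_1,g_2$ of (5.1) with norms at most $t/(4\Gamma)$. Let $g=g_1+ig_2$ and
$$F(z)=\mathbb E_zg-\beta(z)\,e^{n\kappa(z+it)-n\kappa(z)} .$$
By (5.2), on the disc $|z|\le2t$,
$$|F(z)|\le3\Gamma t\,e^{13\Gamma nt^2}\le3\Gamma t\,e^{r/6}.$$
By (5.1), on the real diameter, $|F|\le(2/\eta)\,t\,e^{-r}$.

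We use the two-constants theorem [19, Section 4.3]. If a holomorphic function is bounded by $M_1$ on a domain and by $M_0\le M_1$ on a boundary arc, then its modulus at a point is at most $M_0^\lambda M_1^{1-\lambda}$, where $\lambda$ is the harmonic measure of the arc at that point. In the lower half-disc, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac13$ at $-it$. Hence, for large $r$,
$$|F(-it)|\le(2/\eta)^{1/3}(3\Gamma)^{2/3}\,t\,e^{-2r/9}.$$
On the other hand, $e^{n\kappa(-it)}$ is a value of a characteristic function and has modulus at most one. Thus
$$|F(-it)|\ge|e^{n\kappa(-it)}F(-it)|=\big|\mathbb E_0[ge^{-itS}]-\beta(-it)\big|\ge\frac t{2\Gamma}.$$
These two bounds contradict each other when $r_0$ is large. For one of the two predictors, every estimator satisfying the bias constraint therefore has reliability at least
$$\frac{nat}{4\Gamma}=\frac\eta{4\Gamma}\min\{a\sqrt{nr},L\}\ge\frac\eta{8\Gamma}V_r(a,L).$$

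*Synthesis loss.* Take the ball of radius $a_0$ around $\mu_0$ inside $\mathcal M$. The upper bound uses $\mathcal T_{r+\ell}[\phi,\hat\mu-\mu_0]$. For the lower bound, take $\hat\mu=\mu_0+a\,h\,v$. Under $\theta_0+sv$, the loss difference is a known function of $Y$ minus $na\,s\,h$. The argument above applies with $\beta(z)=z$. ∎

The exponential order of the bias cannot be improved in general, even if reliability is ignored.

**Example 4 (Bernoulli noise).** Let $d=1$ and $\hat\theta(Y)=\theta_0+a(-1)^{nY}$. The expectation of any statistic is a polynomial in $\mu$ of degree at most $n$. But $\mathbb E\mathcal D$ is such a polynomial minus $na\,\mu(1-2\mu)^n$. The bias of any estimator is therefore a polynomial of degree $n+1$ with leading coefficient $\pm na2^n$. By Chebyshev's theorem, a monic polynomial of degree $n+1$ reaches modulus at least $2(\ell/4)^{n+1}$ on any interval of length $\ell$. So the bias reaches at least $na(\ell/2)^{n+1}$ on any interval of means of length $\ell$.

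## 6. Dependence on the dimension and on the family

The constants above depend on $\nu$ and $K$, hence on $d$. We give two ways to remove this dependence. The first covers the usual imaging model, in which $d$ may be much larger than $n$.

**Corollary 1 (Independent entries).** *Assume that the entries of $Z_1$ are independent and belong to one univariate family, with means in a compact subset $K_1$ of its mean domain. There are $c,C>0$, depending only on this family and $K_1$, and for each integer $1\le r\le cn$ an estimator $G$, such that*
$$\frac{|\mathbb E[G-\overline{\rm KLA}]|}d\le C(1+a)^2\sqrt n\,e^{-r},\qquad\frac{\|G-\overline{\rm KLA}\|_2}d\le C(1+a)^2\sqrt{nr},$$
*where $a=\max_j\|\hat\theta_j(Y)\|_4$. The same holds for the synthesis loss, with $\hat\mu$ in place of $\hat\theta$.*

*Proof.* Estimate each term $\mu_j\hat\theta_j(Y)$, or $\theta_j\hat\mu_j(Y)$, by the univariate construction in the variable $Y_j$, holding the other entries fixed. The bounds of Theorem 4.1 apply to this term conditionally on the other entries. The conditional $L^4$ norm $a_j$ satisfies $\mathbb Ea_j^4\le a^4$. Integrate the conditional bounds and sum over $j$. ∎

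The second way uses a different pilot. It concerns only the bias, but it needs neither independence of the entries nor a compact set of parameters.

**Proposition 2 (Absolute exponent).** *There are absolute constants $c,C>0$ with the following property. For every natural exponential family on $\mathbb R^d$, every $n\ge Cd$ and every bounded predictor $\hat\theta$, there is a function $G$ of $Y$ such that, for all $\theta\in\Theta$,*
$$|\mathbb E[G-\overline{\rm KLA}]|\le Ce^{-cn}\,M_\theta,\qquad M_\theta=\sup_y\big|\Lambda(\mu)^{1/2}(\hat\theta(y)-\theta)\big| .$$

*Proof.* Take $r=\lfloor c_0n\rfloor$, $k=5r$ and $m=n-k$, where $c_0\le1/10$ is an absolute constant chosen below. Let $\hat P$ be the empirical measure of the last $m$ observations and $q$ their mean. Let $\|\cdot\|_{\mathcal H}$ denote the largest absolute value of a signed measure on an open half-space.

We use a minimum distance pilot [22, 5]. Enumerate a countable dense subset of $\Theta$. Let $Q$ be the first corresponding distribution that minimizes $\|Q-\hat P\|_{\mathcal H}$ up to $1/m$. The set where one density of the family exceeds another is a half-space, and $\theta\mapsto P_\theta$ is continuous in total variation. Hence
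$$\gamma:=\int|dP-dQ|=2\|P-Q\|_{\mathcal H}\le4\|\hat P-P\|_{\mathcal H}+2/m .$$
Half-spaces have Vapnik–Chervonenkis dimension $d+1$. So, with an absolute constant $C_1$, the variable $\|\hat P-P\|_{\mathcal H}$ has mean at most $C_1\sqrt{d/m}$, and it exceeds its mean by $x$ with probability at most $e^{-2mx^2}$ [5, Chapters 2–4]. It follows that $\|\gamma\|_{2r}\le C_2\sqrt{(d+r)/m}$ with $C_2$ absolute. Choose $c_0$ small and $C$ large so that $r\ge1$, $d\le m$ and $243\,\|\gamma\|_{2r}\le1/e$.

With this $Q$, $b={\rm id}$ and $f=\hat\theta$, define $T_0$ and $T_1$ as in (4.1), without any acceptability test. Set $G=nA(\hat\theta(Y))-n\,\mathbb E[T_0+T_1\mid Y]$. Let $\mathbb E'$ now condition on the last $m$ observations. By (4.3), the bias of $G$ is
$$n\,\mathbb E\langle\mu-q,\ \mathbb E'\psi_1(N)u\rangle .$$
Since $\psi_1(0)=0$, we may replace $u$ by $u-\theta$. The functional $\mathbb E'\Pi_S$ integrates the variables in $S$ against $P-Q$ and the others against $Q$. Also $|\psi_1|\le1$, $\psi_1$ vanishes up to $r$, and $\gamma\le2$. With $\xi=\Lambda(\mu)^{-1/2}(q-\mu)$, we get
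$$|\langle\mu-q,\mathbb E'\psi_1(N)u\rangle|\le|\xi|\,M_\theta\sum_{j>r}\binom kj\gamma^j\le|\xi|\,M_\theta\,3^k\gamma^r=|\xi|\,M_\theta\,(243\gamma)^r .$$
As $\mathbb E|\xi|^2=d/m\le1$, the Cauchy–Schwarz inequality bounds the bias by $ne^{-r}M_\theta$. This proves the claim. ∎

## 7. Conclusion

Within the exponential family, differentiability of the predictor is not needed to estimate Kullback–Leibler losses with a small bias. The bias can be made exponentially small for every predictor with bounded fourth moment. Regularity affects only the cost. For smooth predictors the order of the reliability is unchanged, while for general predictors a bias reduction by $e^{-r}$ costs a factor of order $\sqrt r$ in the worst case.

These results concern statistical accuracy. We have not optimized the constants, and the range $1\le r\le cn$ is empty for small $n$. The estimators are explicit signed combinations of resampling averages, but their direct Monte Carlo evaluation may suffer from cancellations. Fast implementations, comparable to those available for trace terms [11], remain to be found, as does the leading constant in Theorem 5.1.

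## References

1. B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.
2. L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.
3. C.-A. Deledalle. Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. *Electron. J. Statist.* 11, 2017. arXiv:1512.08191.
4. A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. arXiv:2006.00278.
5. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
6. A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten and J. Bien. Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.*, 2025.
7. H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* 17, 1989.
8. B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
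9. Y. C. Eldar. Generalized SURE for exponential families: applications to regularization. *IEEE Trans. Signal Process.* 57, 2009.
10. V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
11. D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.* 56, 1989.
12. J. Hannig and T. C. M. Lee. On Poisson signal estimation under Kullback–Leibler discrepancy and squared risk. *J. Statist. Plann. Inference* 136, 2006.
13. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
14. H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6, 1978.
15. J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 2020.
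16. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
17. S. Liu, S. Panigrahi and J. A. Soloff. Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.
18. N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques, arXiv:2111.09447; and Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques, arXiv:2212.01943.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
20. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
21. H. Yanagihara and H. Fujisawa. Iterative bias correction of the cross-validation criterion. *Scand. J. Statist.* 39, 2012.
22. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
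23. F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
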